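# Lower Bounds and Critical Exponents for Estimating the Thresholding Risk in Known Noise with Cusps and Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**—The mean-square risk of hard or soft wavelet thresholding at the universal threshold is estimated from $N$ noisy coefficients. The signal lies in a known Lipschitz ball with exponent $\gamma>0$. The noise coefficients are independent and have a known symmetric bounded density with tails of order $x^\alpha e^{-\theta x^\beta}$. It is shown that the power of $N$ in the smallest possible error lies between $1/(4\gamma+2)$ and $\min\{1/2,1/(4\gamma+1)\}$, and that every value in this interval occurs. The power is found for all densities proportional to $|x|^\alpha e^{-\theta|x|^\beta}$ with $\alpha\ge0$. It obeys one formula except when $\alpha=2$ and $\beta$ is an even integer, where a second lower bound appears. For the signal energy in the infinite sequence model, Laplace noise moves the classical smoothness boundary from $1/4$ to $1/6$.

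*Keywords:* thresholding, non-Gaussian noise, risk estimate, minimax lower bound, quadratic functional.

## 1. INTRODUCTION

The error of wavelet thresholding depends on the unknown signal, so it has to be estimated from the data. In Gaussian noise this is done with Stein's estimate [1], whose limit distribution was found in [2]. Shestakov [3] studied the same estimate for noise densities with tails of order $x^\alpha e^{-\theta x^\beta}$. For Lipschitz exponents $\gamma>1/2$, he showed that its error is asymptotically normal on the scale $\sqrt N$ and is almost surely $o(N^\lambda)$ for every $\lambda>1/2$. Unbiased estimates for infinitely divisible noise were constructed in [4], and the bias of Stein's estimate in non-Gaussian noise was bounded in [5]. These works analyze particular estimates. Here we ask how far $\lambda$ can be lowered when any estimate is allowed and the noise density and the Lipschitz ball are known.

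The closest minimax problem is estimation of a quadratic functional. Its rate changes at smoothness $1/4$, both for densities [6] and in Gaussian noise [7, 8]. That theory suggests the exponent $\min\{1/2,1/(4\gamma+1)\}$ for our problem. We prove that this is the worst case over the class of [3], that the best case is $1/(4\gamma+2)$, and that all intermediate values occur.

We also find the exponent for the whole family $h(x)\propto|x|^\alpha e^{-\theta|x|^\beta}$, $\alpha\ge0$, and for positive densities whose second differences satisfy two-sided power bounds. It is governed by the cusps and zeros of $h$, and it is discontinuous in the parameters. For instance, for every $\gamma$, the noise $x^2e^{-x^2}$ is harder by a power of $N$ than $x^2e^{-|x|^\beta}$ with any nearby $\beta\ne2$. In general we determine only the power of $N$. In one range of parameters we obtain the order up to constants.

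Irregular noise is known to help in other problems. A cusp $|x|^\beta$ speeds up estimation of a single location parameter when $\beta\le1/2$ [9], whereas here cusps matter for all $\beta<3/2$. A gain from Laplace noise in estimating a null location was noted in [10], and zeros of a point-spread function were used in [11] to resolve two close sources. Our lower bounds use the method of two priors [12], whose tightness for separable functionals is studied in [13]. The use of higher derivatives of the density in such bounds goes back to [14].

## 2. DATA MODEL AND THE RISK OF THRESHOLDING

Let $\mathcal F$ be the class of signals whose wavelet coefficients satisfy $|f_{j,k}|\le C_02^{-j(\gamma+1/2)}$ for $j\ge0$ and $0\le k<2^j$. For a sufficiently regular wavelet this is a Hölder–Zygmund ball. For noninteger $\gamma$ it is a ball of uniformly Lipschitz regular functions in an equivalent norm [15]. Put $N=2^J$ and adopt the usual identification $\mu_{j,k}=\sqrt Nf_{j,k}$ of the discrete coefficients. The observations are

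$$Y_{j,k}=\mu_{j,k}+W_{j,k},\qquad |\mu_{j,k}|\le\varepsilon_j:=C_02^{J/2-j(\gamma+1/2)},\qquad 0\le j<J. \tag{1}$$

The $W_{j,k}$ are independent copies of a variable $W$ with variance $\sigma^2$, characteristic function $\varphi$ and density $h$. Throughout, $h$ is symmetric and bounded, and

$$h(x)\asymp x^\alpha e^{-\theta x^\beta}\quad\text{as }x\to\infty,\qquad \theta,\beta>0.$$

This includes the class of [3], where a bounded derivative is also required.

Let $T=(\theta^{-1}\ln N)^{1/\beta}$ be the universal threshold. Let $\rho(y)$ be either $y\mathbf 1(|y|>T)$ or $\operatorname{sign}(y)(|y|-T)_+$. All statements apply to both choices. The risk is

$$R_J(f)=\sum_{j<J}\sum_k r(\mu_{j,k}),\qquad r(\mu)=\mathbf E(\rho(\mu+W)-\mu)^2.$$

An estimate $\tilde R_J$ is any measurable function of the observations, and it may depend on $h$, $\gamma$ and $C_0$. The letters $c,C$ denote positive constants independent of $J$ and $f$.

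We call $\lambda$ *attainable* if some sequence of estimates satisfies

$$\sup_{f\in\mathcal F}\mathbf E(\tilde R_J-R_J(f))^2=O(N^{2\lambda}).$$

We call $\lambda$ a *barrier* if there is $c>0$ such that, for every sequence of estimates, the probability

$$\mathbf P\big(|\tilde R_J-R_J(f)|\ge cN^\lambda\big) \tag{2}$$

has two properties. Its supremum over $\mathcal F$ is at least $0.1$ for all large $J$, and it fails to tend to zero for some fixed $f\in\mathcal F$.

The number $\kappa$ is the *critical exponent* if every $\lambda>\kappa$ is attainable and every $\lambda<\kappa$ is a barrier. In that case the strong consistency studied in [3],

$$N^{-\lambda}(\tilde R_J-R_J(f))\to0\quad\text{a.s. for every }f\in\mathcal F,$$

can be achieved for $\lambda>\kappa$, by Chebyshev's inequality and the Borel–Cantelli lemma. No estimate achieves it for $\lambda<\kappa$.

The first lemma reduces the problem to estimating sums of squares of small coefficients. Its second part regularizes the Fourier formula of [4], so that $\varphi$ may have zeros.

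**Lemma 1.** *We have $\sup_{|\mu|\le1}|r(\mu)-\mu^2|\le N^{-1+o(1)}$. Moreover, for large $J$ there is a function $G$ such that*

$$\sup_y|G(y)|\le J^C,\qquad \sup_\mu|\mathbf EG(\mu+W)-r(\mu)|\le J^C/N.$$

**Proof.** For $|\mu|\le1$,

$$|r(\mu)-\mu^2|\le3\mathbf E(|W|+1)^2\mathbf 1(|W|>T-1)=N^{-1+o(1)}.$$

For the second assertion put $g(y)=y-\rho(y)$. If $|y|\ne T$, then $g(y)=\int_0^\infty a(\omega)\sin\omega y\,d\omega$, where

$$a(\omega)=\frac2\pi\,\frac{\sin\omega T-\omega T\cos\omega T}{\omega^2}\quad\text{(hard)},\qquad a(\omega)=\frac2\pi\,\frac{\sin\omega T}{\omega^2}\quad\text{(soft)}.$$

In both cases $|a(\omega)|\le2T/\omega$. For fixed $T$ the partial integrals are $O(1+|y|)$, so expectation and integration can be interchanged. Since $\mathbf EW\sin\omega(\mu+W)=-\varphi'(\omega)\cos\omega\mu$, we get

$$r(\mu)=\sigma^2+\mathbf Eg^2(\mu+W)+2\int_0^\infty a(\omega)\varphi'(\omega)\cos\omega\mu\,d\omega.$$

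Define

$$G(y)=\sigma^2+g^2(y)+2\int_{\omega>0,\ |\varphi(\omega)|>1/N}a(\omega)\frac{\varphi'(\omega)}{\varphi(\omega)}\cos\omega y\,d\omega,\qquad \Lambda=\int_0^\infty\frac{|\varphi'|\,d\omega}{\omega(|\varphi|+1/N)}.$$

Then $|G|\le\sigma^2+T^2+8T\Lambda$, and the bias is at most $8T\Lambda/N$. It remains to prove that $\Lambda\le J^C$.

A fixed small neighborhood of zero contributes $O(1)$, because there $\varphi\ge1/2$ and $|\varphi'|\le\sigma^2\omega$. By the Cauchy–Schwarz inequality, the range $\omega\ge N^2$ contributes at most $\|\varphi'\|_2$. This norm is finite because $xh(x)\in L^2$.

Now consider an interval $[i,i+1]$ and put $M=J^{2/\beta}$. The function $\mathbf E\cos(\omega W)\mathbf 1(|W|\le M)$ differs from $\varphi$ by $o(1/N)$ in the $C^1$ norm, and its $l$th derivative is bounded by $M^l$. Its Taylor polynomial $P$ at $i$, of degree $\ell=\lceil C(M+J)\rceil$, therefore satisfies $|P-\varphi|+|P'-\varphi'|\le1/(2N)$ on the interval. There $|P|\le2$, and $|P|$ has at most $2\ell$ intervals of monotonicity. Hence

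$$\int_i^{i+1}\frac{|\varphi'|\,d\omega}{|\varphi|+1/N}\le1+\int_i^{i+1}\frac{|P'|\,d\omega}{|P|+1/(2N)}\le1+2\ell\ln(1+4N).$$

Summation over $i<N^2$ with weights $C/(i+1)$ gives $\Lambda\le J^C$. ∎

## 3. BOUNDS FOR ARBITRARY RISK ESTIMATES

Fix an even $C^\infty$ probability density $b$ supported in $[-1,1]$. Put $b_\varepsilon(x)=\varepsilon^{-1}b(x/\varepsilon)$, and let $u_\varepsilon$ be the uniform density on $[-\varepsilon,\varepsilon]$. For $1\le s\le2$ we introduce two conditions on the noise, which are verified for specific densities in Section 4.

**Condition $L_s$.** For small $\varepsilon>0$, with the convention $0/0=0$,

$$I(\varepsilon):=\int\frac{(b_\varepsilon''*h)^2}{h+u_\varepsilon*h}\,dx\le C\varepsilon^{2s-4}.$$

**Condition $U_s$.** For every integer $d\ge1$ and every $0<\tau\le1$ there is a function $q$ such that, for $|\mu|\le\tau$,

$$|\mathbf Eq(\mu+W)-\mu^2|\le C_d\tau^{-2d}\mu^{2d+2},\qquad \operatorname{Var}q(\mu+W)\le C_d\tau^{4-2s}. \tag{3}$$

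The choice $q(y)=y^2-\sigma^2$ shows that $U_2$ always holds. It also shows that $U_s$ needs checking only for small $\tau$. Put

$$v(n,\varepsilon)=\min\{n^2\varepsilon^4,\ n\varepsilon^{4-2s}\}.$$

**Lemma 2.** *Assume $U_s$. Suppose that $n$ numbers $|\mu_i|\le\varepsilon\le1$ are observed in independent noise with density $h$, and put $z=n\varepsilon^{2s}$. For every $d$, the sum $\sum\mu_i^2$ has an estimate with mean-square error at most $C_d\,v(n,\varepsilon)\max(1,z)^{1/d}$.*

**Proof.** If $z\le1$, use the estimate zero. Otherwise put $\tau=\varepsilon z^{1/(4d)}$ and sum $q$ over the observations, taking $q(y)=y^2-\sigma^2$ if $\tau>1$. The squared bias is at most $C_dn^2\varepsilon^4/z=C_dv$. The variance is at most $C_dn\tau^{4-2s}\le C_dvz^{1/d}$. ∎

**Lemma 3.** *Let $\lambda>0$. Suppose that for each large $J$ we are given a level $j=j(J)<J$, with $j(J)\to\infty$, a number $0<\varepsilon\le\min(1,\varepsilon_j)$, and distributions $\pi_0,\pi_1$ on $[-\varepsilon,\varepsilon]$ whose second moments differ by $D$. Put $n=2^j$. If*

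$$\chi^2:=\int\frac{((\pi_1-\pi_0)*h)^2}{\pi_0*h}\,dx\le\frac1n,\qquad D\ge\frac{20\varepsilon^2}{\sqrt n},\qquad nD\ge cN^\lambda, \tag{4}$$

*then $\lambda$ is a barrier.*

**Proof.** Fix the coefficients outside level $j$ arbitrarily, and denote their contribution to the risk by $R'$. Choose $\iota\in\{0,1\}$ uniformly and draw the $\mu_{j,k}$ independently from $\pi_\iota$.

The two laws of the data have $\chi^2$-divergence at most $(1+1/n)^n-1<e-1$. Thus every test for $\iota$ errs with probability at least $\frac12(1-\frac12\sqrt{e-1})>0.17$.

Let $m_\iota$ be the second moment of $\pi_\iota$. By Chebyshev's inequality and (4), $|\sum_k\mu_{j,k}^2-nm_\iota|\le nD/4$ with probability at least $0.96$. On this event Lemma 1 gives $|R_J-R'-nm_\iota|\le nD/3$ for large $J$. An estimate with error below $nD/6$ then identifies $\iota$. Consequently

$$\mathbf P(|\tilde R_J-R_J|\ge nD/6)\ge0.1 \tag{5}$$

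under the prior, whatever the other coefficients are. This is the first property of a barrier.

For the second, choose a subsequence $J_i$ along which the levels $j(J_i)$ are distinct. Form a random $f\in\mathcal F$ by filling these levels independently from the corresponding priors, scaled by $2^{-J_i/2}$, and setting the other levels to zero. Conditioning on all levels except $j(J_i)$ shows that (5) holds for this random $f$ at every large $J_i$. By dominated convergence, (2) cannot tend to zero for every fixed $f$. ∎

Define

$$\kappa_s(\gamma)=\max\left\{\frac1{4\gamma+2},\ \min\left(\frac12-(2-s)\gamma,\ \frac{s-1}{2s\gamma+s-1}\right)\right\}. \tag{6}$$

This function is continuous in $s$, with $\kappa_1=1/(4\gamma+2)$ and $\kappa_2=\min\{1/2,1/(4\gamma+1)\}$.

**Theorem 1.** *Let $h$ satisfy the assumptions of Section 2, and let $\gamma>0$ and $1\le s\le2$.*

*(a) The number $\kappa_1$ is a barrier, and every $\lambda>\kappa_2$ is attainable.*

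*(b) Under $U_s$, every $\lambda>\kappa_s$ is attainable. If also $\gamma\ge1/(2s)$ and $2\gamma(2-s)<s-1$, then $\kappa_s$ itself is attainable.*

*(c) Under $L_s$, the number $\kappa_s$ is a barrier.*

**Proof.** Write $p=j/J$, $v_j=v(2^j,\varepsilon_j)$ and $z_j=2^j\varepsilon_j^{2s}$. Put

$$p_0=\frac1{2\gamma+1},\qquad p_*=\frac s{2s\gamma+s-1}>p_0,\qquad A(p)=2-s+p\big(s-1-2\gamma(2-s)\big).$$

By (1), the levels with $\varepsilon_j\le1$ begin at $j=p_0J+O(1)$. Also $z_j\asymp N^{s(1-p/p_*)}$, and

$$v_j\asymp N^{A(p)}\quad(p\le p_*),\qquad v_j\asymp N^{2-4\gamma p}\quad(p\ge p_*). \tag{7}$$

The three expressions in (6) are $A(p_0)/2$, $A(1)/2$ and $A(p_*)/2$. Since $A$ is linear, the largest $v_j$ with $\varepsilon_j\le1$ and $j<J$ has order $N^{2\kappa_s}$. This order is reached at $p=\min(1,p_*)$ if $A$ is strictly increasing, and at $p=p_0$ otherwise.

*Upper bounds.* On the levels with $\varepsilon_j>1$ use $\sum G(Y_{j,k})$. There are $O(N^{p_0})$ such coefficients, so this sum has variance at most $J^CN^{p_0}$ and bias at most $J^C$. On each remaining level use Lemma 2. By Lemma 1 and Minkowski's inequality, the root-mean-square error is at most

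$$J^CN^{p_0/2}+N^{o(1)}+C_d\sum_{j<J,\ \varepsilon_j\le1}v_j^{1/2}\max(1,z_j)^{1/(2d)}. \tag{8}$$

Here $z_j\le N$, so (8) is $O(J^CN^{\kappa_s+1/(2d)})$, with $d$ arbitrary.

Under the additional conditions in (b), $p_*\le1$ and $A$ is strictly increasing. For large $d$, the terms of the sum then increase geometrically up to $j=p_*J$ and decrease geometrically afterwards. Since also $\kappa_s>p_0/2$, (8) is $O(N^{\kappa_s})$. This proves (b), and the case $s=2$ gives the upper bound in (a).

*The lower bound in (a).* Fix $\varepsilon\in(0,1]$ so small that $\|h-h(\cdot-\varepsilon)\|_1\le1/800$. Take the last level with $\varepsilon_j\ge\varepsilon$, so that $n\asymp N^{p_0}$. With $\delta_x$ denoting a unit mass at $x$, put

$$\pi_0=\tfrac12(\delta_0+\delta_\varepsilon),\qquad \pi_1=\pi_0+20n^{-1/2}(\delta_\varepsilon-\delta_0).$$

Then $\chi^2\le800n^{-1}\|h-h(\cdot-\varepsilon)\|_1\le1/n$ and $D=20\varepsilon^2/\sqrt n$. Lemma 3 applies with $\lambda=p_0/2=\kappa_1$.

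*The lower bound in (c).* By (a) we may assume that $A$ is strictly increasing. Take $j=\lfloor\min(1,p_*)J\rfloor-1$ and $\varepsilon=\varepsilon_j$, so that $\varepsilon\to0$. Put

$$\pi_0=\tfrac12(\delta_0+u_\varepsilon),\qquad \pi_1=\pi_0+tb_\varepsilon'',\qquad t=c\min\{\varepsilon^2,\ n^{-1/2}\varepsilon^{2-s}\}. \tag{9}$$

Since $|b_\varepsilon''|\le C\varepsilon^{-2}u_\varepsilon$, the measure $\pi_1$ is a probability distribution for small $c$. By $L_s$, we also have $\chi^2=2t^2I(\varepsilon)\le1/n$ for small $c$. Finally $D=2t$, so

$$D\sqrt n/\varepsilon^2=2c\min(\sqrt n,\varepsilon^{-s})\to\infty,\qquad nD=2c\,v_j^{1/2}\asymp N^{\kappa_s}.$$

Lemma 3 completes the proof. ∎

## 4. CRITICAL EXPONENTS FOR DENSITIES WITH CUSPS AND ZEROS

We now consider the densities that have the prescribed tail form on the whole line:

$$h(x)=c_h|x|^\alpha e^{-\theta|x|^\beta},\qquad \alpha\ge0,\quad \beta,\theta>0. \tag{10}$$

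They have a bounded derivative, as required in [3], when $\alpha>1$, or when $\alpha=0$ and $\beta>1$. Put

$$s_0=\begin{cases}\beta+1/2,&\alpha=0,\\ (\alpha+1)/2,&\alpha>0,\end{cases}\qquad s=\min\{2,\max(1,s_0)\}.$$

We call a density (10) *exceptional* if $\alpha=2$ and $\beta\in\{2,4,6,\dots\}$.

**Theorem 2.** *Let $h$ have the form (10), and let $\gamma>0$.*

*(a) If $h$ is not exceptional, the critical exponent is $\kappa_s(\gamma)$. If moreover $s_0>1$ and $s_0\ne2$, both $U_s$ and $L_s$ hold.*

*(b) If $h$ is exceptional and $m=\beta+2$, the critical exponent is*

$$\max\{\kappa_{3/2}(\gamma),\ p_1/2\},\qquad p_1=\min\left\{1,\ \frac m{m(2\gamma+1)-1}\right\}. \tag{11}$$

**Proof.** Let $\nu=\beta$ if $\alpha=0$, and $\nu=\alpha$ otherwise. Then $s_0=\nu+(1-\alpha)/2$, and for $0<|x|\le3$,

$$|h(x)-h(0)|\le C|x|^\nu,\qquad |h''(x)|\le C|x|^{\nu-2},\qquad h(x)\asymp|x|^\alpha. \tag{12}$$

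*Step 1: $\kappa_s$ is a barrier in all cases.* For $|x|\le2\varepsilon$ write $b_\varepsilon''*h=b_\varepsilon''*(h-h(0))$. For larger $|x|$ write $b_\varepsilon''*h=b_\varepsilon*h''$. By (12), on $|x|\le2$ we have

$$|b_\varepsilon''*h|\le C\max(|x|,\varepsilon)^{\nu-2},\qquad h+u_\varepsilon*h\ge c\max(|x|,\varepsilon)^\alpha.$$

On $|x|>2$, the integrand of $I(\varepsilon)$ is at most the integrable function $\sup_{|t|\le1}h''(x+t)^2/h(x)$. Therefore

$$I(\varepsilon)\le C+C\int_0^2\max(x,\varepsilon)^{2s_0-5}dx.$$

This gives $L_s$ when $s_0>1$ and $s_0\ne2$, and Theorem 1(c) applies. When $s_0\le1$, Theorem 1(a) applies instead.

At the borderline $s_0=2$ the conclusion of this step is slightly weaker than its heading. There we obtain $L_{s'}$ for every $s'<2$, so by continuity every $\lambda<\kappa_2$ is a barrier. This is all that the theorem requires.

*Step 2: the upper bound for nonexceptional $h$.* We verify $U_s$, and may assume $s_0<2$. Then $0<\nu<3$, and $\nu=2$ only if $\alpha=2$. We claim that there are pairwise distinct numbers $\nu_1=\nu-2,\nu_2,\nu_3,\dots$ such that

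$$\tau^{-\nu_l}h^{(2l)}(\tau\,\cdot)\to H_l\quad\text{as }\tau\to0 \tag{13}$$

in the sense of distributions, where $H_l$ is even, nonzero and homogeneous of degree $\nu_l$.

Indeed, $\tau^{-\nu}(h(\tau x)-h(0))$ converges locally uniformly to a nonzero multiple of $|x|^\nu$. If $\nu\ne2$, the limit is not a polynomial, and differentiation gives (13) with $\nu_l=\nu-2l$. If $\nu=2$, this argument gives (13) for $l=1$, with $\nu_1=0$. For $l\ge2$ we then differentiate

$$\tau^{-2-\beta}\big(h(\tau x)-c_h\tau^2x^2\big)\to-\theta c_h|x|^{2+\beta}.$$

Since $\beta$ is not an even integer, this limit is not a polynomial, and $\nu_l=2+\beta-2l\ne0$. The claim follows.

The $H_l$ are linearly independent, being eigenvectors of $x\,d/dx$ with distinct eigenvalues. Hence there are even functions $K_1,\dots,K_d\in C_c^\infty(\mathbf R)$ with $\langle H_l,K_i\rangle=\mathbf 1(l=i)$ for $l,i\le d$. By (13), for small $\tau$ some linear combination $K$ of them, with coefficients bounded in $\tau$, satisfies

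$$\langle\tau^{-\nu_l}h^{(2l)}(\tau\,\cdot),K\rangle=2\cdot\mathbf 1(l=1),\qquad 1\le l\le d.$$

Put $q_0(y)=\tau^{1-\nu}K(y/\tau)$ and $w(\mu)=\mathbf Eq_0(\mu+W)$. The function $w$ is smooth and even, $w''(0)=2$, and $w^{(2l)}(0)=0$ for $2\le l\le d$. The support of $q_0$ lies in $[-C\tau,C\tau]$. So for $|\mu|\le\tau$, (12) gives

$$|w^{(2d+2)}(\mu)|=\left|\int q_0^{(2d+2)}(y)\big(h(y-\mu)-h(0)\big)dy\right|\le C\tau^{-2d},$$

$$\mathbf Eq_0^2(\mu+W)\le C\tau^{2-2\nu}\tau^{\alpha+1}=C\tau^{4-2s_0}\le C\tau^{4-2s}.$$

By Taylor's formula, $q=q_0-w(0)$ satisfies (3). Together with Step 1 and Theorem 1(b), this proves (a).

*Step 3: the second barrier for exceptional $h$.* Now $s=3/2$ and $h$ is smooth, with $h''(0)=2c_h$ and $h^{(m)}(0)=-\theta m!\,c_h$. Put $\eta=2/(\theta m!)$. The function $h''+\eta h^{(m)}$ is an even polynomial times $e^{-\theta x^\beta}$, and it vanishes at zero. Thus

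$$h''+\eta h^{(m)}=Sh$$

for a polynomial $S$. In other words, a change in the $m$th moment of the coefficients can hide the effect of their second moment at the zero of $h$.

Take $j=\lfloor p_1J\rfloor-1$, $n=2^j$ and $\varepsilon=\varepsilon_j$. By (1), $\varepsilon\to0$ and $n\varepsilon^{2m}\ge c$. Keep $\pi_0$ from (9), and put

$$\pi_1=\pi_0+t\big(b_\varepsilon''+\eta b_\varepsilon^{(m)}\big),\qquad t=c'n^{-1/2}.$$

The perturbation is bounded by $Ct\varepsilon^{-m}u_\varepsilon$, so $\pi_1$ is a probability distribution for small $c'$. We have $(\pi_1-\pi_0)*h=t\,b_\varepsilon*(Sh)$, and the Cauchy–Schwarz inequality gives

$$\big(b_\varepsilon*(Sh)\big)^2\le(b_\varepsilon*h)\big(b_\varepsilon*(S^2h)\big)\le C(u_\varepsilon*h)\big(b_\varepsilon*(S^2h)\big). \tag{14}$$

Hence $\chi^2\le Ct^2\mathbf ES^2(W)\le1/n$ for small $c'$. Since $m\ge4$, we have $D=2t$. Thus (4) holds with $\lambda=p_1/2$, and $p_1/2$ is a barrier.

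*Step 4: the upper bound for exceptional $h$.* Consider a level with $n=2^j$ and $\varepsilon=\varepsilon_j\le1$, and put

$$q(y)=(2c_h\varepsilon)^{-1}\mathbf 1(|y|\le\varepsilon)-\varepsilon^2/3.$$

Since $h(x)=c_hx^2+O(x^m)$, for $|\mu|\le\varepsilon$ the variable $q(\mu+W)$ has mean $\mu^2+O(\varepsilon^m)$ and variance $O(\varepsilon)$. One of the three estimates $0$, $\sum_k(Y_{j,k}^2-\sigma^2)$ and $\sum_kq(Y_{j,k})$ therefore estimates $\sum_k\mu_{j,k}^2$ with maximal mean-square error at most

$$C\min\{n^2\varepsilon^4,\ n,\ n\varepsilon+n^2\varepsilon^{2m}\}\le C\min\{n^2\varepsilon^4,n\varepsilon\}+C\min\{n,n^2\varepsilon^{2m}\}.$$

The first term on the right is $Cv_j=O(N^{2\kappa_{3/2}})$. In the second, $n$ increases with $j$, while $n^2\varepsilon^{2m}$ decreases. They have the same order at $j=mJ/(m(2\gamma+1)-1)$. Since also $n\le N$, this term is $O(N^{p_1})$. Combining the levels as in (8) shows that every exponent larger than (11) is attainable. ∎

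For $\alpha=0$ and $1<\beta\le3/2$, the index $s$ runs through $(1,2]$. For fixed $\gamma$ we have $\kappa_s=\kappa_1$ when $s$ is close to 1. Thus every number in $[\kappa_1,\kappa_2]$ is the critical exponent of a density in the class of [3], and neither bound in Theorem 1(a) can be improved. Three cases of Theorem 2 are compared below.

| Noise density, up to a factor | Critical exponent |
|---|---|
| $e^{-x^2}$ | $\min\{1/2,\ 1/(4\gamma+1)\}$ |
| $e^{-\lvert x\rvert}$, or $x^2e^{-\lvert x\rvert^\beta}$ with $\beta$ not an even integer | $(1-\gamma)/2$ for $\gamma\le\frac13$; $1/(6\gamma+1)$ for $\frac13\le\gamma\le\frac12$; $1/(4\gamma+2)$ for $\gamma\ge\frac12$ |
| $x^2e^{-x^2}$ | $\min\{1/2,\ 2/(8\gamma+3)\}$ |

The third exponent exceeds the second for every $\gamma>0$.

For positive densities, the singularity need not have any particular form. Write $\Delta_th(x)=h(x+t)+h(x-t)-2h(x)$.

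**Theorem 3.** *Let $h$ satisfy the assumptions of Section 2 and one of the following.*

*(i) $1<s<2$, $h>0$, and for $0<t\le1$*

$$\int(\Delta_th)^2dx\ge ct^{2s},\qquad \int\frac{(\Delta_th)^2}h\,dx\le Ct^{2s}. \tag{15}$$

*(ii) $s=2$, and the second-order Fisher information (see [16]) is finite, that is, $h''=Sh$ in the sense of distributions with $\mathbf ES^2(W)<\infty$.*

*Then $L_s$ and $U_s$ hold, and the critical exponent is $\kappa_s(\gamma)$ for every $\gamma>0$.*

**Proof.** In case (ii), $L_2$ follows from (14), and $U_2$ always holds. In case (i), $L_s$ follows from Minkowski's inequality and the identity $b_\varepsilon''*h=\frac12\int b_\varepsilon''(t)\Delta_th\,dt$. It remains to verify $U_s$ in case (i).

Since $h$ is bounded, (15) and Plancherel's theorem give

$$\int_0^\infty(1-\cos\omega t)^2\varphi^2(\omega)\,d\omega\asymp t^{2s},\qquad 0<t\le1. \tag{16}$$

For $\Omega\ge1$, the choice $t=1/\Omega$ yields $\int_\Omega^{2\Omega}\varphi^2\le C\Omega^{-2s}$. Dyadic summation gives

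$$\int_\Omega^\infty\varphi^2\le C\Omega^{-2s},\qquad \int_0^\Omega\omega^4\varphi^2\le C\Omega^{4-2s}.$$

Now take $t=1/(B\Omega)$ in (16), with $B>1$, and split the integral at $\Omega$ and $B^2\Omega$:

$$cB^{-2s}\Omega^{-2s}\le C(B^{-4}+B^{-4s})\Omega^{-2s}+4\int_\Omega^{B^2\Omega}\varphi^2.$$

For a sufficiently large fixed $B$, it follows that $\int_\Omega^{B^2\Omega}\varphi^2\ge c\Omega^{-2s}$ for all $\Omega\ge1$.

For $i=1,\dots,d$ put $\Omega_i=(2B^2)^i/\tau$ and $E_i=[\Omega_i,B^2\Omega_i]$, and define

$$q_i(y)=\int_{E_i}\varphi(\omega)\cos\omega y\,d\omega\Big/\int_{E_i}\varphi^2(\omega)\,d\omega.$$

Let $\xi_1,\dots,\xi_d$ be independent, where $\xi_i/\tau$ has density proportional to $\varphi^2$ on $E_i$. Then

$$\mathbf Eq_i(\mu+W)=\mathbf E\cos(\xi_i\mu/\tau),\qquad \mathbf Eq_i^2(\mu+W)\le\|h\|_\infty\|q_i\|_2^2\le C_d\tau^{-2s}.$$

We have $1\le\xi_i\le C_d$ and $\xi_{i+1}\ge2\xi_i$. By independence and the Vandermonde formula,

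$$\det(\mathbf E\xi_i^{2l})_{i,l=1}^d=\mathbf E\Big[\prod_i\xi_i^2\prod_{i<i'}(\xi_{i'}^2-\xi_i^2)\Big]\ge1.$$

So there are numbers $c_i$, bounded in $\tau$, with $\sum_ic_i\mathbf E\xi_i^{2l}=2\cdot\mathbf 1(l=1)$ for $1\le l\le d$. Expanding the cosine shows that $q=\tau^2\sum_ic_i(1-q_i)$ satisfies (3). Theorem 1 now gives the exponent. ∎

## 5. ESTIMATE OF THE SIGNAL ENERGY

The same constructions apply to the classical problem of [7, 8]. Suppose that $f_{j,k}+N^{-1/2}W_{j,k}$ is observed at all levels $j\ge0$, and that $Q(f)=\sum_{j,k}f_{j,k}^2$ is to be estimated.

**Theorem 4.** *Let $h$ satisfy the assumptions of Section 2, together with $U_s$ and $L_s$ for some $1<s\le2$. Then, for every $\gamma>0$,*

$$\inf_{\tilde Q}\sup_{f\in\mathcal F}\mathbf E(\tilde Q-Q(f))^2\asymp N^{-\min\{1,\ 4s\gamma/(2s\gamma+s-1)\}}.$$

*In particular, the parametric rate $N^{-1}$ is achieved if and only if $\gamma\ge(s-1)/(2s)$.*

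**Proof.** We estimate $NQ=\sum\mu_{j,k}^2$, using the notation of Theorem 1. Since $A(p_*)=2-4\gamma p_*$, the claim is that its minimax mean-square error has order $N+N^{A(p_*)}$.

On the levels with $\varepsilon_j>1$, the estimate $\sum(Y_{j,k}^2-\sigma^2)$ is unbiased. Its variance is $\sum(4\sigma^2\mu_{j,k}^2+\operatorname{Var}W^2)=O(N)$.

On the other levels use Lemma 2. This gives the sum in (8) without the restriction $j<J$, and its terms decrease geometrically for $j>p_*J$. If $A$ is strictly increasing, the sum is $O(N^{A(p_*)/2})$ for large $d$, as before. Otherwise it is $O(JN^{p_0/2+s/(2d)})$, which is $O(\sqrt N)$ for large $d$. This proves the upper bound.

For the lower bound, use the priors (9) at level $j=\lfloor p_*J\rfloor$. The argument leading to (5) applies directly to $\sum\mu_{j,k}^2$ and gives a mean-square error of at least $cv_j\asymp N^{A(p_*)}$.

Finally, compare $\mu_{0,0}=\varepsilon_0$ with $\mu_{0,0}=\varepsilon_0-1$, all other coefficients being zero. The values of $NQ$ differ by at least $c\sqrt N$. The total variation distance between the two laws is a constant smaller than one, because $h$ is positive in its tails. This gives the lower bound $cN$. ∎

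For Gaussian noise, Theorem 4 recovers the known boundary $\gamma=1/4$. For $h\propto e^{-\theta|x|^\beta}$ with $1/2<\beta<3/2$, Theorems 2 and 4 give the boundary $(2\beta-1)/(4\beta+2)$. In particular, for Laplace noise the boundary is $1/6$, and the minimax mean-square error below it has order $N^{-12\gamma/(6\gamma+1)}$.

## REFERENCES

1. D. Donoho and I. M. Johnstone, "Adapting to unknown smoothness via wavelet shrinkage," J. Am. Stat. Assoc. **90**, 1200–1224 (1995).
2. A. V. Markin, "Limit distribution of risk estimate of wavelet coefficient thresholding," Inform. Primen. **3** (4), 57–63 (2009).
3. O. V. Shestakov, "Limit theorems for risk estimate in models with non-Gaussian noise," Moscow Univ. Comput. Math. Cybern. **42** (2), 85–88 (2018).
4. R. Averkamp and C. Houdré, "Stein estimation for infinitely divisible laws," arXiv:math/0412345.
5. M. Fathi, L. Goldstein, G. Reinert, and A. Saumard, "Relaxing the Gaussian assumption in shrinkage and SURE in high dimension," arXiv:2004.01378.
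6. P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: sharp best order of convergence estimates," Sankhyā Ser. A **50**, 381–393 (1988).
7. D. Donoho and M. Nussbaum, "Minimax quadratic estimation of a quadratic functional," J. Complexity **6**, 290–323 (1990).
8. J. Fan, "On the estimation of quadratic functionals," Ann. Stat. **19**, 1273–1294 (1991).
9. I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory* (Springer, New York, 1981).
10. S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350.
11. M. Paúr et al., "Tempering Rayleigh's curse with PSF shaping," Optica **5**, 1177–1180 (2018).
12. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009).
13. Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.
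14. A. Bhattacharyya, "On some analogues of the amount of information and their use in statistical estimation," Sankhyā **8**, 1–14 (1946).
15. S. Mallat, *A Wavelet Tour of Signal Processing* (Academic, New York, 1999).
16. S. G. Bobkov, "Fisher-type information involving higher order derivatives," arXiv:2412.10200.
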